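\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,amssymb,fullpage}

\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\QQ{\mathbb Q}
\def\CC{\mathbb C}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\set}[1]{\left\lbrace #1\right\rbrace}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\providec\u006fmmand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\qtq}[1]{\quad\text{#1}\quad}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{TA}{Theorem A}
\newtheorem*{TB}{Theorem B}
\newtheorem*{TC}{Theorem C}
\newtheorem*{TD}{Theorem D}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}
\title{Oblique observations of hinged plates and boxes}
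\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We investigate whether the hinged plate equation is observable on a small piece of a hyperplane, in arbitrarily short time and without loss of derivatives. In a rectangular box of dimension at least three we prove this for every hyperplane that is parallel to no edge, apart from finitely many explicit normal directions. For the square the answer is arithmetic. The slopes for which observability fails form a set of Hausdorff dimension zero, but this set is residual, and it contains all rational numbers and the golden ratio. For the angle $\pi/16$, observability is equivalent to the boundedness of the partial quotients of $\tan(\pi/16)$.
\end{abstract}

\maketitle

\section{Introduction}

Rectangular plates are a classical field of application of the inequalities of Ingham \cite{In} and Kahane \cite{Ka}. By the work of Haraux \cite{Ha}, Jaffard \cite{Ja} and Komornik \cite{Ko}, a hinged box of any dimension is observable on every open subset in arbitrarily short time. Tenenbaum and Tucsnak \cite{TT} treated small pieces of the boundary of a rectangle, and Komornik and Loreti \cite{KL14} interior segments parallel to a side.

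Oblique segments were introduced in this context by Jaming and Komornik \cite{JK}. Their one-dimensional results have since been extended to other dispersive equations \cite{WW} and to curved trajectories \cite{HJWW}. Here we return to their question on plates: for which pieces $S$ of hyperplanes does the inverse inequality
\begin{equation}\label{11}
\norm{u_0}_{L^2}^2+\norm{\Delta^{-1}u_1}_{L^2}^2\ll\int_0^T\int_S\abs{u(t,x)}^2\,dS\,dt
\end{equation}
hold? We write $A\ll B$ if $A\le CB$ with a constant independent of the solution, and $A\asymp B$ if moreover $B\ll A$.

The boundary conditions matter. Theorem 5.1 in the March 2019 version of \cite{JK} states such an inequality for the periodic square plate and a segment of rational slope. That statement needs a correction, because $e^{i\abs k^2t}\sin(k\cdot(x-x_0))$ vanishes on the line through $x_0$ orthogonal to $k\in\ZZ^2$. We therefore consider hinged plates, and come back to the periodic case in Remark \ref{r44}.

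For eigenfunctions, \eqref{11} is a uniform lower bound for their restrictions to $S$. On the square and cubic tori, Bourgain and Rudnick \cite{BR} proved such bounds for large eigenvalues and real analytic hypersurfaces of nonzero curvature; see \cite{BGSZ} for more general measures and \cite{HZ} for upper bounds on flat pieces. For a flat $S$ the lower bound has to come from a different source, namely the interaction between the reflection in $S$ and the reflections in the faces.

We begin with the square and a segment making an angle $\theta$ with a side. We show that \eqref{11} fails exactly when arbitrarily long orbits of the rotation by $2\theta$ can be approximated arbitrarily well by lattice points on a circle centered at the origin. From this we deduce the following (Theorem \ref{t41}).
\begin{itemize}
\item The inequality holds for all $\theta$ outside a set of Hausdorff dimension zero.
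\item It fails if $\tan2\theta$ is rational or a Liouville number.
\item It holds for every algebraic slope such that $\tan3\theta$ and $\tan4\theta$ are irrational.
\item If $\tan4\theta$ is rational and $\tan2\theta$ is not, then it holds if and only if $\tan\theta$ has bounded partial quotients.
\end{itemize}
These cases do not exhaust all angles. The last one shows that an explicit complete list would decide a well-known open question on continued fractions of algebraic numbers, for instance for $\tan(\pi/16)$.

In higher dimensions the arithmetic conditions disappear. Consider \emph{any} rectangular box of dimension $d\ge3$, and a piece of hyperplane whose unit normal $n$ has no zero coordinate. We prove that \eqref{11} holds for all $T>0$ unless, possibly, all the numbers $n_i^2$ belong to the set
\begin{equation}\label{12}
\mathcal E:=\set{\frac14,\ \frac12,\ \frac{3-\sqrt5}8,\ \frac{3+\sqrt5}8}
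\end{equation}
(Theorem \ref{t51}). For example, a three-dimensional box is observable on every piece of a plane $x_1+x_2+x_3=c$, whereas the square is observable on no segment of rational slope.

All these results also hold for the Schr\"odinger equation with Dirichlet boundary conditions. They concern the inverse inequality only; we do not claim the corresponding direct inequality.

Section \ref{s2} collects the known theorems that we use. In Section \ref{s3} we derive an approximate symmetry of the frequency lattice from the failure of \eqref{11}. The square is studied in Section \ref{s4} and the higher-dimensional boxes in Section \ref{s5}. Some open problems close the paper.

\section{A review of the tools}\label{s2}

The \emph{gap} $\gamma(E)$ of a subset $E$ of a Euclidean space is the infimum of the distances between its distinct points. We need Ingham's theorem in several variables; see \cite{Ka} and \cite[Chapter 8]{KL05}.

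\begin{TA}[Ingham, Kahane]
There is a constant $C_d$ such that if $E\subset\RR^d$ has gap $\ge\gamma$ and $B$ is a ball of radius $C_d/\gamma$, then
\begin{equation*}
\frac1{\abs B}\int_B\Big|\sum_{p\in E}c_pe^{ip\cdot y}\Big|^2\,dy\asymp\sum_{p\in E}\abs{c_p}^2
\end{equation*}
with constants depending only on $d$.
\end{TA}

We call $E$ \emph{thin} if it has finite partitions $E=\bigcup E_i$ with $\sum1/\gamma(E_i)$ arbitrarily small. Finite sets and finite unions of thin sets are thin. The next two lemmas are variants of arguments in \cite{Ka,Ha,Ko}. The \emph{spectrum} of a function is the support of its Fourier transform.

\begin{lemma}\label{l21}
Let $E\subset\RR^d$ be thin and $r,\delta>0$. There are uniformly bounded functions $F_p$, $p\in\RR^d$, with spectrum in $B(0,r)$, such that $F_p(p)=1$, and $F_p(q)=0$ for all $q\in E$ with $\abs{q-p}\ge\delta$.
\end{lemma}

\begin{proof}
Choose a partition into $m$ sets $E_i$ and finite numbers $\gamma_i\le\gamma(E_i)$ with $\sum2C_d/\gamma_i<r/2$. At most one point $q_i\in E_i$ is at distance $<\gamma_i/2$ from $p$. Removing it and adding $p$, we get a set with gap $\ge\gamma_i/2$. By Theorem A and duality, some function with spectral radius $\le2C_d/\gamma_i$, bounded by a constant depending only on $d$, equals $1$ at $p$ and vanishes on the rest of this set.

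For each removed point with $\abs{q_i-p}\ge\delta$, choose $y$ with $\abs y\le r/(2m)$ and $y\cdot(p-q_i)=\min\set{1,r\delta/(2m)}$, and take also the function
\begin{equation*}
\xi\mapsto(1-e^{iy\cdot(\xi-q_i)})/(1-e^{iy\cdot(p-q_i)}).
\end{equation*}
The product of all these functions has the required properties.
\end{proof}

\begin{lemma}\label{l22}
For every lattice $\Lambda\subset\RR^d$ the set $\set{(\abs k^2,k):k\in\Lambda}$ is thin.
\end{lemma}

\begin{proof}
We prove by induction on $\dim V$ that the points $k$ within a given distance of a linear subspace $V$ yield a thin set. For $V=\set0$ this set is finite. In general we split these points into $m$ classes whose projections on $V^\perp$ have diameter $<\gamma(\Lambda)$.

Let $R>0$. If two distinct points $k,k+\xi$ of one class have images at distance $<R$, then $\abs\xi<R$, $\xi\notin V^\perp$ and $\abs{2k\cdot\xi+\abs\xi^2}<R$. Hence $k$ is at bounded distance from $V\cap\xi^\perp$. By the induction hypothesis, after the removal of finitely many thin sets there remain $m$ sets with gap $\ge R$. Since $m$ does not depend on $R$, the lemma follows.
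\end{proof}

The \emph{irrationality exponent} of an irrational number $x$ is the supremum of the numbers $\kappa$ such that $\abs{x-b/a}<a^{-\kappa}$ for infinitely many fractions $b/a$. If it is infinite, then $x$ is a \emph{Liouville number}. We recall that $x$ has bounded partial quotients if and only if $\abs{x-b/a}\gg a^{-2}$, and that quadratic irrationals have this property.

\begin{TB}[Roth \cite{Ro}]
Every real algebraic irrational number has irrationality exponent $2$.
\end{TB}

In Section \ref{s5} we also use two theorems on groups.

\begin{TC}[Breuillard \cite{Br}]
There is an integer $N_0$ with the following property. If a finite symmetric subset of $GL_3(\CC)$ generates a group that is not virtually solvable, then two products of at most $N_0$ of its elements freely generate a free group.
\end{TC}

\begin{TD}[Kesten \cite{Ke}]
If the free group on two generators $a,b$ acts on a set $X$ with amenable stabilizers, then
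\begin{equation*}
\norm{af-f}_2^2+\norm{bf-f}_2^2\ge(4-2\sqrt3)\norm f_2^2\qtq{for all}f\in\ell^2(X).
\end{equation*}
\end{TD}

Kesten's bound for the regular representation gives this form of Theorem D because $\ell^2(X)$ is weakly contained in the regular representation; see \cite[Appendices F and G]{BHV}.

\section{Hinged plates and approximate reflections}\label{s3}

Let $\Omega=(0,\ell_1)\times\cdots\times(0,\ell_d)$ with $d\ge2$, and consider the system
\begin{equation}\label{31}
\begin{cases}
u_{tt}+\Delta^2u=0&\mbox{in }\RR\times\Omega,\\
u=\Delta u=0&\mbox{on }\RR\times\partial\Omega,\\
u(0,\cdot)=u_0,\quad u_t(0,\cdot)=u_1&\mbox{in }\Omega.
\end{cases}
\end{equation}
Set $\Lambda:=\prod(\pi/\ell_i)\ZZ$, and let $D_i$ be the change of sign of the $i$th coordinate. The solutions are the series
\begin{equation*}
u(t,x)=\sum_{k\in\Lambda}\left(c_k^+e^{i\abs k^2t}+c_k^-e^{-i\abs k^2t}\right)e^{ik\cdot x}\qtq{with}c_{D_ik}^\pm=-c_k^\pm,
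\end{equation*}
and, $\Delta$ denoting the Dirichlet Laplacian,
\begin{equation*}
\norm u^2:=\sum_{k\in\Lambda}\left(\abs{c_k^+}^2+\abs{c_k^-}^2\right)\asymp\norm{u_0}_{L^2}^2+\norm{\Delta^{-1}u_1}_{L^2}^2.
\end{equation*}
The solutions with $c^-=0$ are those of the Schr\"odinger equation.

Let $S\subset\Omega$ be a nonempty relatively open subset of a hyperplane with unit normal $n$, and let $\sigma k:=k-2(k\cdot n)n$. If $\norm u<\infty$, then the series defines a distribution on $(0,T)\times S$, the \emph{trace} of $u$, which depends continuously on $u$ for the weak topologies. The right side of \eqref{11} is understood to be infinite if the trace is not square summable.

By a \emph{partial involution} we mean an involution $s$ of a subset of $\Lambda$. Terms such as $\mu(s(k))$ or $c_{s(k)}$ are zero when $s(k)$ is not defined.

\begin{proposition}\label{p31}
Assume that \eqref{11} fails for some $T>0$.
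\begin{enumerate}[\upshape (i)]
\item For every $\eps\in(0,1)$ there exist a probability measure $\mu$ on $\Lambda\setminus\set0$, invariant under all $D_i$, and a partial involution $s$ such that
\begin{equation}\label{32}
\abs{s(k)-\sigma k}\le\eps,\qquad\abs{\abs{s(k)}^2-\abs k^2}\le\eps
\end{equation}
on the domain of $s$, and
\begin{equation}\label{33}
\sum_{\abs{k\cdot n}\ge\eps\abs k}\abs{\mu(k)-\mu(s(k))}\le\eps.
\end{equation}
\item If $\sigma,D_1,\dots,D_d$ generate a dense subgroup of $O(d)$, then the sum in \eqref{33}, extended over all $k$, tends to zero as $\eps\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) First we assume that, for some $T>0$, there are solutions $u_\nu$ of norm one that tend weakly to zero and whose traces tend to zero in $L^2$. Put $k':=k-(k\cdot n)n$ and $p^\pm(k):=(\pm\abs k^2,k')$. In coordinates centered in a ball $B\subset(0,T)\times S$, the trace of $u_\nu$ is
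\begin{equation*}
f_\nu(y)=\sum_{k,\pm}b_k^\pm e^{ip^\pm(k)\cdot y}\qtq{with}\abs{b_k^\pm}=\abs{c_k^\pm}.
\end{equation*}
We treat the sign $+$, the other being similar, and write $p=p^+$.

Let $\Lambda_\eta:=\set{k\ne0:\abs{k\cdot n}\ge\eta\abs k}$. From the inequality
\begin{equation*}
\abs{(k\cdot n)^2-(l\cdot n)^2}\le(1+\abs k+\abs l)\abs{p(k)-p(l)}
\end{equation*}
we get, with a constant $C$ depending on $\eps$,
\begin{equation}\label{34}
\min\set{\abs{l-k},\abs{l-\sigma k}}\le C\abs{p(k)-p(l)}\qtq{for}k,l\in\Lambda_{\eps/2}.
\end{equation}
The minimum is $\abs{l-k}$ if $k$ and $l$ lie on the same side of $n^\perp$. By Lemma \ref{l22}, $E:=p(\Lambda_{\eps/2})$ is therefore the union of two thin sets with positive gaps. Furthermore, for $k\in\Lambda_\eps$ we have
\begin{equation}\label{35}
\abs{p(k)-p(l)}\gg\abs k+\abs l\text{ if }l\notin\Lambda_{\eps/2},\qquad
\abs{p(k)-p^-(l)}\gg\abs k+\abs l\text{ for all }l.
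\end{equation}
The first estimate holds because $(\abs k,k')$ and $(\abs l,l')$ lie in two closed cones meeting only at the origin.

Fix $\delta_0$ with $2C\delta_0<\gamma(\Lambda)$, and let $0<\delta\le\delta_0$. By \eqref{34}, for each $k\in\Lambda_{\eps/2}$ there is at most one other $l\in\Lambda_{\eps/2}$ with $\abs{p(k)-p(l)}<\delta_0$. If this distance is $<\delta$, then we set $s(k):=l$. This is a partial involution, and it satisfies \eqref{32} if $\delta$ is small.

For $k\in\Lambda_\eps$ we apply Lemma \ref{l21}, with the parameter $\delta_0$ if $s(k)$ is defined and with $\delta$ otherwise. We set
\begin{equation*}
G_k(\xi):=F_{p(k)}(\xi)\chi(\xi-p(k)),
\end{equation*}
where $\chi$ is a Schwartz function with $\chi(0)=1$. If the spectra are chosen small enough, then $G_k(\xi)=\int\Psi_k(y)e^{i\xi\cdot y}\,dy$ with $\Psi_k\in C_c^\infty(B)$. Since $\sum_{k\in\Lambda_\eps}\abs{\chi(\xi-p(k))}$ is bounded, Plancherel's theorem and the Cauchy--Schwarz inequality give
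\begin{equation*}
\sum_{k\in\Lambda_\eps}\Big|\int f_\nu\Psi_k\Big|^2\ll\norm{f_\nu}_{L^2(B)}^2\to0.
\end{equation*}
On the other hand,
\begin{equation*}
\int f_\nu\Psi_k=b_k^++G_k(p(s(k)))\,b_{s(k)}^++r_k,
\end{equation*}
where $r_k$ collects the frequencies occurring in \eqref{35}. The map $b\mapsto r$ is a Hilbert--Schmidt operator by \eqref{35}, so that $r\to0$ in $\ell^2$. By Bernstein's inequality $G_k(p(s(k)))=1+O(\delta)$, with a constant independent of $\delta$. Thus $\mu_\nu(k):=\abs{c_k^+}^2+\abs{c_k^-}^2$ satisfies
\begin{equation*}
\limsup_{\nu\to\infty}\sum_{k\in\Lambda_\eps}\abs{\mu_\nu(k)-\mu_\nu(s(k))}=O(\delta).
\end{equation*}
Choosing $\delta$ small and then $\nu$ large we obtain \eqref{33}.

If no such sequence exists for any $T$, then we argue as in \cite{BLR}. The space $\mathcal N_T$ of solutions with zero trace on $(0,T)\times S$ contains no infinite orthonormal sequence, so it is finite-dimensional. For a value of $T$ for which \eqref{11} fails, a weak limit of counterexamples shows that $\mathcal N_T\ne\set0$. By monotonicity, $\mathcal N_{T_1}=\mathcal N_{T_2}\ne\set0$ for some $T_1<T_2$. This space is invariant under forward translations in time, so it contains a solution $e^{i\omega t}\sum c_ke^{ik\cdot x}$ of norm one, with $\abs k^2=\abs\omega$ in the sum. As distinct exponentials are linearly independent on $S$, the function $\mu(k):=\abs{c_k}^2$ is invariant under $\sigma$. We take $s:=\sigma$ on its support.
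\medskip

(ii) Let $\bar\mu$ be a weak limit, as $\eps\to0$, of the images of $\mu$ under $k\mapsto k/\abs k$. Let $h$ be a continuous function on the sphere, vanishing near $n^\perp$, with $h\circ\sigma=-h$. The change of variable $k\mapsto s(k)$, together with \eqref{32} and \eqref{33}, shows that $\int h\,d\bar\mu=-\int h\,d\bar\mu$. Every continuous $\sigma$-odd function is a uniform limit of such functions, so $\bar\mu$ is invariant under $\sigma$. Being also invariant under all $D_i$, it is the uniform measure. Hence the terms with $\abs{k\cdot n}<\eps\abs k$ contribute $o(1)$.
\end{proof}

\section{Square plates}\label{s4}

Let $\Omega=(0,\pi)^2$, so that $\Lambda$ is the ring $\ZZ[i]$ of Gaussian integers. Let $S$ be a segment of direction $e^{i\theta}$. Setting $\rho:=e^{2i\theta}$ we have $\sigma z=\rho\bar z$. An infinite value of a tangent is counted as rational.

An \emph{$\eps$-chain} is a finite sequence $z_0,\dots,z_m$ of Gaussian integers of a common modulus $N>0$ such that
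\begin{equation*}
\abs{z_j-\rho^jz_0}\le\eps\qtq{for all}j.
\end{equation*}
The angle $\theta$ is \emph{resonant} if there exist $\eps$-chains of every length for every $\eps>0$.

\begin{theorem}\label{t41}
Fix $T>0$ and a segment $S\subset\Omega$ of direction $e^{i\theta}$, and consider the solutions of \eqref{31}.
\begin{enumerate}[\upshape (i)]
\item The inequality \eqref{11} holds if and only if $\theta$ is not resonant. Otherwise it already fails for the solutions $e^{i\omega t}\phi(x)$ with $\omega>0$.
\item It holds if the numbers $\tan q\theta$, $q=1,2,\dots$, are irrational and their irrationality exponents are bounded.
\item It fails if $\tan2\theta$ is rational or a Liouville number.
\item It holds if $\tan\theta$ is algebraic and both $\tan3\theta$ and $\tan4\theta$ are irrational.
\item If $\tan4\theta$ is rational and $\tan2\theta$ is not, then it holds if and only if $\tan\theta$ has bounded partial quotients. If $\tan3\theta$ is rational and $\tan\theta$ is not, then this condition is still necessary.
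\end{enumerate}
\end{theorem}

\begin{remarks}\mbox{}
\begin{enumerate}[\upshape (i)]
\item The numbers with irrationality exponent $>\kappa$ form a set of Hausdorff dimension $\le2/\kappa$, by the usual covering argument. Hence the resonant angles form a set of dimension zero. They form a residual set because the Liouville numbers do.
\item The slope $\sqrt2$ satisfies (iv). If the slope is the golden ratio, then $\tan2\theta=-2$ and \eqref{11} fails. The angle $\pi/16$ falls under (v).
\end{enumerate}
\end{remarks}

\begin{proof}[Proof of Theorem \ref{t41} (i)]
Assume that \eqref{11} fails. Let $m$ be such that $\rho^j\ne\pm1$ for $0<j<m$. It suffices to find chains of $m$ points with arbitrarily small error: if $\rho^m=\pm1$, they may be continued by $z_{j+m}:=\rho^mz_j$.

Take $\mu$ and $s$ from Proposition \ref{p31}, and set $r(k):=s(\bar k)$. This map is injective, and \eqref{32} gives $\abs{r(k)}=\abs k$ and $\abs{r(k)-\rho k}\le\eps$. So we have to show that $r^{m-1}$ is defined somewhere if $\eps$ is small.

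Suppose that it is not; then every orbit of $r$ is a path of fewer than $m$ points. Call $k$ \emph{initial} if $\abs{k\cdot n}<\eps\abs k$, and \emph{terminal} if $\bar k$ is initial. If $k$ is initial and $r^j(k)$ is terminal with $j\ge0$, then $\rho^{j+1}=\pm1+O(m\eps)$, which is impossible for small $\eps$. Hence, for each $k$, either its forward orbit has no terminal point or its backward orbit has no initial point. In the first case $\mu(k)$ is at most the sum of $\abs{\mu(l)-\mu(r(l))}$ over the forward orbit, and the second case is symmetric. Summing over $k$ and using \eqref{33} we get $1\le2m\eps$, a contradiction.

Conversely, let $\theta$ be resonant, and fix $m$ and $x_0\in S$. Take an $\eps$-chain $z_0,\dots,z_m$. Multiplying it by one of the numbers $1+ia$, $1\le a\le(m+1)^2+1$, we may assume that no product $z_jz_l$ is real, so that $z_j\ne\pm\bar z_l$. Multiplying it by a positive integer given by Dirichlet's theorem, we may also assume that all the numbers $z_j\cdot x_0$ and $\bar z_j\cdot x_0$ are within $1/m$ of $2\pi\ZZ$. Both factors are bounded in terms of $m$. So if $\eps$ was small enough, we now have a $(1/m)$-chain.

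The function
\begin{equation*}
\phi(x):=\sum_{j=0}^m\left(\cos(z_j\cdot x)-\cos(\bar z_j\cdot x)\right)
\end{equation*}
is a Dirichlet eigenfunction with $\norm\phi_{L^2}^2\gg m$. Since $\bar z_j$ and $\rho z_j$ have the same component along $S$, we have $\cos(z_{j+1}\cdot x)-\cos(\bar z_j\cdot x)=O(1/m)$ on $S$. Therefore $\phi$ is bounded on $S$ independently of $m$, and \eqref{11} fails.
\end{proof}

It remains to decide which angles are resonant. Like Cilleruelo and C\'ordoba \cite{CC} in their study of lattice points on short arcs, we compare angles with prime factorizations.

Let $\mathbb U$ be the group of elements of modulus one in $\QQ(i)$. If $\lambda=\alpha/\beta\in\mathbb U$ with coprime Gaussian integers, its \emph{height} is $h(\lambda):=\log\abs\beta$. It is subadditive, and
\begin{equation}\label{41}
\abs{\lambda-1}\ge e^{-h(\lambda)}\qtq{if}\lambda\ne1.
\end{equation}
Each $\lambda\in\mathbb U$ has the form $w/\bar w$, where $w=a+ib$ with coprime integers $a,b$. Then $e^{h(\lambda)}\asymp\abs w$ and
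\begin{equation}\label{42}
\abs{\rho^q-\lambda}=2\abs{a\sin q\theta-b\cos q\theta}/\abs w.
\end{equation}
In particular, $\rho^q\in\mathbb U$ if and only if $\tan q\theta$ is rational.

Now consider an $\eps$-chain. For integers $a_j$ with $\sum a_j=0$ we set $z^a:=\prod z_j^{a_j}\in\mathbb U$. We have
\begin{equation}\label{43}
\big|z^a-\rho^{\sum ja_j}\big|\le\frac\eps N\sum\abs{a_j}.
\end{equation}
For each prime $p=\varpi\bar\varpi\equiv1\pmod4$ having an exponent $e_p\ge1$ in $N^2$, put
\begin{equation*}
x_j(p):=v_\varpi(z_j)/e_p\in[0,1]\qtq{and}m_p:=\tfrac12e_p\log p,
\end{equation*}
where $v_\varpi$ is the $\varpi$-adic valuation. Unique factorization gives
\begin{equation}\label{44}
h(z^a)=\sum_pm_p\Big|\sum_ja_jx_j(p)\Big|,\qquad\sum_pm_p\le\log N.
\end{equation}
By convexity, a sum of such heights is at most $C\log N$ as soon as the corresponding sum of the expressions $\abs{\sum a_jx_j}$ is at most $C$ for all $x_j\in\set{0,1}$.

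\begin{lemma}\label{l43}
For every $K\ge1$ there is an integer $m$ with the following property. For every $\eps$-chain $z_0,\dots,z_m$ with $\eps<1/4$ there exist $1\le q\le m$ and $\lambda\in\mathbb U$ such that
\begin{equation*}
\abs{\rho^q-\lambda}\le2\eps/N\qtq{and}h(\lambda)\le K^{-1}\log N.
\end{equation*}
\end{lemma}

\begin{proof}
Consider $64$ indices of the form $\alpha_a+\beta_b$, $1\le a,b\le8$, and write $z_{ab}$ for the corresponding points. We claim that
\begin{equation}\label{45}
z_{ab}z_{a'b'}=z_{ab'}z_{a'b}\qtq{for some}a\ne a',\ b\ne b'.
\end{equation}
Otherwise, by \eqref{41} and \eqref{43}, each of the $56^2$ quotients of the two sides has height $>\log N$. For $x_1,\dots,x_4\in\set{0,1}$ and $y_j:=2x_j-1$ we have
\begin{equation*}
4\abs{x_1+x_2-x_3-x_4}=3+y_1y_2+y_3y_4-(y_1+y_2)(y_3+y_4)-y_1y_2y_3y_4.
\end{equation*}
Substitute $y_{ab},y_{a'b'},y_{ab'},y_{a'b}$ and average over all $a,a',b,b'$. If $\bar y$ is the mean of the array, then $y_1y_2$ and $y_3y_4$ have mean $\bar y^2$, each of the four mixed products has mean $\ge\bar y^2$, and the last product has nonnegative mean. So the sum of the heights is at most $\frac34\cdot64^2\log N$. Since $\frac34\cdot64^2<56^2$, this proves \eqref{45}.

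Next let $J\subset\set{0,\dots,m}$ have at least $\delta m$ elements. Choose the integers $\alpha_a,\beta_b$ independently and uniformly in $[-m,m]$. Each sum lies in $J$ with probability $\ge\delta/5$. By two applications of Jensen's inequality, all $64$ sums lie in $J$ with probability $\ge(\delta/5)^{64}$. By \eqref{45} and symmetry, with a probability $\ge2\delta'$ depending only on $\delta$, the four sums with $a,b\le2$ lie in $J$ and $z_{11}z_{22}=z_{12}z_{21}$. For large $m$ we may thus fix $\alpha_1\ne\alpha_2$ and $\beta_2$ so that this happens for at least $\delta'm$ values of $\beta_1$. In other words, there are $q\ne0$ and $\lambda\in\mathbb U$ such that
\begin{equation*}
J':=\set{j\in J:j+q\in J,\ z_{j+q}=\lambda z_j}
\end{equation*}
has at least $\delta'm$ elements.

We repeat this $K$ times, starting with all indices, as in the proof of Szemer\'edi's cube lemma. If $m$ is large enough, we obtain $q_1,\dots,q_K\ne0$, numbers $\lambda_1,\dots,\lambda_K$, and an index $j$ such that $z_j\prod_{l\in I}\lambda_l$ belongs to the chain for every $I\subset\set{1,\dots,K}$. Then $\sum_l\abs{v_\varpi(\lambda_l)}\le e_p$ for every $p$, whence $\sum_lh(\lambda_l)\le\log N$. The $\lambda_l$ of least height, or its inverse, has the required properties by \eqref{43}.
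\end{proof}

\begin{proof}[Proof of Theorem \ref{t41} (ii)--(v)]
(ii) By the assumption and \eqref{42} there are an integer $K$ and constants $c_q>0$ such that $\abs{\rho^q-\lambda}\ge c_qe^{-Kh(\lambda)}$ for all $\lambda\in\mathbb U$. By Lemma \ref{l43}, an $\eps$-chain of $m+1$ points with $\eps<1/4$ can only exist if $2\eps\ge\min_{q\le m}c_q$.
\medskip

(iii) By Minkowski's theorem, for every $Q\ge1$ and every unimodular number $\omega$ there is a nonzero $v\in\ZZ[i]$ with
\begin{equation}\label{46}
\abs v\le2Q\qtq{and}\abs{v-\omega\bar v}\le2/Q.
\end{equation}
Given $m$ and $\delta\in(0,1)$, the assumption provides a nonzero $w\in\ZZ[i]$ with $\abs w^{2m}\abs{\rho^2-w/\bar w}\le\delta^2$. Apply \eqref{46} with $\omega=\rho$ and $Q=\abs w^m/\delta$. Then
\begin{equation*}
z_{2j}:=\bar v\,w^j\bar w^{m-j},\qquad z_{2j+1}:=v\,w^j\bar w^{m-j},\qquad0\le j\le m,
\end{equation*}
is a $(2m+2)\delta$-chain.
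\medskip

(iv) If no positive power of $\rho$ lies in $\mathbb U$, then we apply (ii) and Theorem B. Otherwise let $q$ be the least positive integer with $\zeta:=\rho^q\in\mathbb U$. Our assumption means that $q\ge5$, but for later use we allow $q=4$ for the moment.

Suppose that $\theta$ is resonant, and take $\eps$-chains $z_0,\dots,z_{q-1}$ with $\eps\to0$. Then $N\to\infty$ because $\rho\notin\mathbb U$. Theorem B, \eqref{42} and \eqref{43} give, for each fixed $a$,
\begin{equation}\label{47}
h(z^a)\ge\left(\tfrac12-o(1)\right)\log N\qtq{if}\sum ja_j\not\equiv0\pmod q.
\end{equation}

We identify the indices with the residues modulo $q$. A \emph{relation} is a choice of two different two-element sets $\set{j,j'}$ and $\set{k,k'}$ with the same sum. Its quotient $z_jz_{j'}/(z_kz_{k'})$ is within $4\eps/N$ of the corresponding number $1$, $\zeta$ or $\zeta^{-1}$, and we call the relation \emph{exact} if equality holds. Passing to a subsequence, we may assume that the set of exact relations is fixed. By \eqref{41}, the quotient of any other relation has height
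\begin{equation}\label{48}
\ge\log N+\log(1/4\eps)-h(\zeta)>\log N.
\end{equation}

For numbers in $[0,1]$ we have
\begin{equation*}
\abs{x_k+x_{k'}-1}+\abs{x_k-x_j}+\abs{x_{k'}-x_j}\le1+2\abs{x_j+x_{j'}-x_k-x_{k'}}.
\end{equation*}
Indeed, the left side is twice the largest distance from $1/2$ of the four numbers $x_j$, $x_k$, $x_{k'}$ and $x_k+x_{k'}-x_j$. For an exact relation it follows from \eqref{44} that
\begin{equation}\label{49}
\sum_pm_p\abs{x_k(p)+x_{k'}(p)-1}+h(z_k/z_j)+h(z_{k'}/z_j)\le\log N+2h(\zeta).
\end{equation}
By \eqref{47} the first sum is $o(\log N)$. So if $\set{k,k'}$ and $\set{l,l'}$ both occur in exact relations, then $h(z_kz_{k'}/(z_lz_{l'}))=o(\log N)$, and $k+k'\equiv l+l'$ by \eqref{47}. Thus all exact relations have one and the same sum $s_0$.

Let $q=2r$ be even and $j\not\equiv k\pmod r$. There is a relation between $\set{j,k}$ and $\set{j+r,k+r}$, and another between $\set{j,k+r}$ and $\set{j+r,k}$. Since $\abs{a+b}+\abs{a-b}\le2$ for $a,b\in[-1,1]$, their heights add up to at most $2\log N$. By \eqref{48} one of them is exact, so that $j+k\equiv s_0\pmod r$. If $r\ge3$, then the choices $(j,k)=(0,1)$ and $(0,2)$ give a contradiction.

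Let $q=2r+1$ be odd, with $r\ge2$. Every residue is the sum of $r$ two-element sets, so that there are $r^2(r-1)$ relations with a sum different from $s_0$. To contradict \eqref{48}, it suffices to show that the sum $\Sigma$ of the corresponding expressions $\abs{x_j+x_{j'}-x_k-x_{k'}}$ is at most $r^2(r-1)$ when $x$ is the indicator function of a set $A$. Passing to the complement we may assume that $\abs A\le r$.

If $a$ of the $r$ sets with a given sum lie in $A$, and $b$ of them lie in its complement, then this sum contributes $a(r-a)+b(r-b)$ to $\Sigma$. We use the bounds $a(r-a)\le(r-1)a$ and $a(r-a)\le r^2/4$. If $\abs A=r$, then
\begin{equation*}
\Sigma\le(r-1)\left(\binom r2+\binom{r+1}2\right)=r^2(r-1).
\end{equation*}
If $\abs A\le r-1$, then
\begin{equation*}
\Sigma\le(r-1)\binom{r-1}2+2r\cdot\frac{r^2}4=r^2(r-1)-(r-2)\left(r-\frac12\right)\le r^2(r-1).
\end{equation*}
\medskip

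(v) Let $q=4$, and suppose that $\theta$ is resonant. We have just seen that the relation between $\set{0,1}$ and $\set{2,3}$ or the one between $\set{0,3}$ and $\set{1,2}$ is exact. In both cases \eqref{49} provides $\lambda_1,\lambda_2\in\mathbb U$ with
\begin{equation*}
\abs{\rho-\lambda_1}\le2\eps/N,\quad\abs{\rho^2-\lambda_2}\le2\eps/N,\quad h(\lambda_1)+h(\lambda_2)\le\log N+O(1).
\end{equation*}
The quadratic irrational $\tan2\theta$ has bounded partial quotients. If $\tan\theta$ also has this property, then \eqref{42} gives $2h(\lambda_j)\ge\log(N/\eps)-O(1)$ for $j=1,2$. This is impossible as $\eps\to0$.

Conversely, let $q\in\set{3,4}$, and let $\tan\theta$ have unbounded partial quotients. For every $\delta\in(0,1)$ there is a nonzero $w\in\ZZ[i]$ with $\abs w\abs{w-\rho\bar w}\le\delta^2$. Apply \eqref{46} with $\omega=\rho^2$ and $Q=\abs w/\delta$. Then $\bar w\bar v,\ w\bar v,\ \bar wv,\ wv$ is a $4\delta$-chain. We continue its first $q$ terms by $z_{j+q}:=\zeta z_j$ up to any prescribed length, and multiply by a power of the denominator of $\zeta$. Since this factor does not depend on $\delta$, the angle is resonant.
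\end{proof}

\begin{remark}\label{r44}
The periodic square plate of \cite{JK} is observable, in any time, on the union of two segments that make a non-resonant angle $\theta\notin\pi\QQ$ with each other. Indeed, otherwise the proof of Proposition \ref{p31} applies to both segments with the same measure $\mu$. (The additional solutions $a+bt$ play no role: they disappear along weakly null sequences, and no nonzero constant has zero trace.) The two reflections generate a dense subgroup of $O(2)$, so that both partial involutions preserve $\mu$ up to $o(1)$. The iterates of their composition then yield $\eps$-chains of every length.
\end{remark}

\section{Boxes of dimension at least three}\label{s5}

We return to the system \eqref{31} with arbitrary side lengths. The set $\mathcal E$ was defined in \eqref{12}.

\begin{theorem}\label{t51}
Let $d\ge3$, and let $S\subset\Omega$ be a nonempty relatively open subset of a hyperplane with unit normal $n$. Assume that $n_i\ne0$ for all $i$, and that $n_i^2\notin\mathcal E$ for at least one $i$. Then the solutions of \eqref{31} satisfy \eqref{11} for every $T>0$. In particular, the Dirichlet eigenfunctions of $\Omega$ satisfy $\norm\phi_{L^2(\Omega)}\ll\norm\phi_{L^2(S)}$.
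\end{theorem}

\begin{remarks}\mbox{}
\begin{enumerate}[\upshape (i)]
\item For $d=3$ the second assumption excludes, up to order and signs, only the directions $(1,1,\sqrt2)$ and $(1,\varphi,\varphi^2)$, where $\varphi$ is the golden ratio.
\item Some exceptions are necessary. For the cube $(0,\pi)^4$ and $n=\frac12(1,1,-1,-1)$, the reflections $\sigma,D_1,\dots,D_4$ generate a finite group preserving the lattice of integer vectors with even sum. Antisymmetrizing a plane wave we get an eigenfunction that vanishes on the hyperplane $x_1+x_2=x_3+x_4$.
\end{enumerate}
\end{remarks}

The idea of the proof is to correct the approximate action of the reflections given by Proposition \ref{p31} into an exact linear action of a deformed reflection group. Theorems C and D will show that such actions have no almost invariant discrete measures.

Let $\tau:=(n_1^2,\dots,n_d^2)$; we may assume that $\tau_1\notin\mathcal E$. Let $H$ be the set of $\xi\in\CC^d$ with $\sum\xi_i=1$, and let $R$ be the ring of polynomial functions on $H$ with real coefficients. A \emph{word} is a finite sequence of the \emph{letters} $\sigma,D_1,\dots,D_d$. Writing $\mathbf 1:=(1,\dots,1)^T$, we attach a matrix $\Pi_\xi(w)$ to every word $w$, multiplicatively, by setting
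\begin{equation*}
\Pi_\xi(D_i):=D_i,\qquad\Pi_\xi(\sigma):=I-2\,\mathbf 1\,\xi^T.
\end{equation*}
If all $\xi_i\ne0$, these are the reflections with normal vectors $e_i$ and $\mathbf 1$ for the quadratic form $Q_\xi(v):=\sum\xi_iv_i^2$. With $U:=\operatorname{diag}(n_1,\dots,n_d)$ we have $U\Pi_\tau(\sigma)U^{-1}=\sigma$. Finally, the polynomial
\begin{equation*}
g(\xi):=\prod_{i=1}^d\xi_i\ \prod_{j=2}^d(1-\xi_1-\xi_j)\ \prod_{a\in\mathcal E}(\xi_1-a)
\end{equation*}
has rational coefficients, and $g(\tau)\ne0$.

\begin{lemma}\label{l53}
Let $\xi\in H$ satisfy $g(\xi)\ne0$.
\begin{enumerate}[\upshape (i)]
\item The matrices $\Pi_\xi(w)$ are Zariski dense in the orthogonal group of $Q_\xi$.
\item There is a constant $c>0$, depending only on $d$, such that every nonnegative $m\in\ell^1(\CC^d\setminus\set0)$ satisfies
\begin{equation*}
\sum_{\text{letters }\gamma}\norm{m\circ\Pi_\xi(\gamma)-m}_1\ge c\norm m_1.
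\end{equation*}
\item If $\xi\ne\tau$, then $\Pi_\tau\otimes\Pi_\xi$ is irreducible over $\CC$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $j\ge2$ the span $E_j$ of $e_1,e_j,\mathbf 1$ is nondegenerate: it has the orthogonal basis $e_1$, $e_j$, $\mathbf 1-e_1-e_j$, on which $Q_\xi$ takes the values $\xi_1$, $\xi_j$, $1-\xi_1-\xi_j$. The group $G_j$ generated by $D_1,D_j,\Pi_\xi(\sigma)$ fixes $E_j^\perp$ pointwise. It is irreducible on $E_j$, because an invariant subspace either contains the normal of a given reflection or is orthogonal to it, and $\mathbf 1$ is orthogonal to neither $e_1$ nor $e_j$.

An irreducible subgroup of $SO_3(\CC)$ is either Zariski dense or one of the groups $A_4,S_4,A_5$, whose elements have order at most $5$. The rotation $D_1\Pi_\xi(\sigma)$ is not the identity, and its trace on $E_j$ is $4\xi_1-1$. It could have order $2$, $3$, $4$ or $5$ only if $\xi_1\in\set0\cup\mathcal E$. Since $O_3=SO_3\times\set{\pm I}$, the Zariski closure of $G_j$ contains $SO(E_j)$. So the Lie algebra of the closure of the whole group contains all the elements $e_1\wedge e_j$, and these generate $\mathfrak{so}(Q_\xi)$.
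\medskip

(ii) The spaces $E_j$ span $\CC^d$. Hence, for some $j$, the image $m'$ of $m$ under the orthogonal projection on $E_j$, restricted to $E_j\setminus\set0$, has mass $\ge\norm m_1/d$. The projection commutes with $G_j$, and it does not increase the norms to be estimated. By Theorem C, two words $a,b$ of length $\le N_0$ in the three generators of $G_j$ freely generate a free group. The stabilizers of nonzero vectors in $O_3(\CC)$ are solvable, so that Theorem D applies to $\sqrt{m'}$. It gives
\begin{equation*}
\norm{m'\circ a-m'}_1+\norm{m'\circ b-m'}_1\ge(4-2\sqrt3)\norm{m'}_1,
\end{equation*}
and we conclude by the triangle inequality.
\medskip

(iii) The Lie algebra of the Zariski closure of the pairs $(\Pi_\tau(w),\Pi_\xi(w))$ projects onto both summands of $\mathfrak{so}(Q_\tau)\oplus\mathfrak{so}(Q_\xi)$. Each summand is the exterior square of $\CC^d$, which is irreducible under the full orthogonal group, also for $d=4$. If the Lie algebra is the whole sum, then we are done. Otherwise it is the graph of an isomorphism between the two representations. But the trace of $\Pi_\xi(D_i\sigma)$ on the exterior square is
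\begin{equation*}
1+(d-2)(4\xi_i-2)+\binom{d-2}2,
\end{equation*}
and since $d\ge3$ this would imply $\xi=\tau$.
\end{proof}

From now on we regard $\Pi_\xi(w)$ as an element of $M_d(R)$. Let $\mathcal A\subset M_{d^2}(R)$ be the linear span, with \emph{constant} real coefficients, of the matrices $\Pi_\tau(w)\otimes\Pi_\xi(w)$. The next proof uses Razmyslov's device of absorbing traces into Capelli polynomials; see \cite[Chapter 1]{Row}.

\begin{lemma}\label{l54}
There is an integer $M\ge1$ such that
\begin{equation*}
g^M(\xi_i-\tau_i)^MM_{d^2}(R)\subset\mathcal A\qtq{for all}i.
\end{equation*}
\end{lemma}

\begin{proof}
Set $r:=d^4$, and let $J\subset\mathcal A$ be the real span of the elements
\begin{equation*}
C(x;y):=\sum_{\alpha\in S_r}\sgn(\alpha)\,y_0x_{\alpha(1)}y_1\cdots x_{\alpha(r)}y_r,\qquad x_j,y_j\in\mathcal A.
\end{equation*}
The expression $C$ is $R$-multilinear and alternating in $x_1,\dots,x_r$ on the free module $M_{d^2}(R)$ of rank $r$. Therefore
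\begin{equation*}
\sum_{j=1}^rC(x_1,\dots,ax_j,\dots,x_r;y)=d^2\tr(a)\,C(x;y),
\end{equation*}
so that $J$ is stable under multiplication by $\tr a$ for $a\in\mathcal A$. The word $D_i\sigma$ gives the trace $(d-4+4\tau_i)(d-4+4\xi_i)$. The first factor vanishes only if $d=3$ and $\tau_i=1/4$, and by our assumption this happens for at most one $i$. Hence these traces and the constants generate $R$, and $J$ is an $R$-module.

If $g(\xi)\ne0$ and $\xi\ne\tau$, then the values of $\mathcal A$ at $\xi$ span $M_{d^2}(\CC)$, by Lemma \ref{l53} (iii) and Burnside's theorem. So do the values of $J$: every matrix unit is a value of $C$, obtained by taking all matrix units for the $x_j$ and linking them by suitable matrix units $y_j$. Thus the determinants of $r$-tuples of elements of $J\subset R^r$ have no common zero outside $\set{g=0}\cup\set\tau$. By Cramer's rule they multiply $M_{d^2}(R)$ into $J$. The lemma now follows from the Nullstellensatz.
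\end{proof}

\begin{proof}[Proof of Theorem \ref{t51}]
Suppose that \eqref{11} fails, and take $\mu$ and $s$ from Proposition \ref{p31}. By Lemma \ref{l53} (i), and since compact linear groups are algebraic, $\sigma,D_1,\dots,D_d$ generate a dense subgroup of $O(d)$. Hence
\begin{equation}\label{51}
\sum_k\abs{\mu(k)-\mu(s(k))}=o(1).
\end{equation}
Here and below $o(1)$ refers to $\eps\to0$ and is uniform in $k$.

For a word $w$, let $\dot w$ be the corresponding orthogonal matrix, and let $w[k]$ be the result of applying $w$ to $k$ with $s$ in place of $\sigma$. We fix a small number $\delta>0$. Only finitely many words, independent of $\eps$, will be needed. By \eqref{51} they are all defined outside a set of measure $o(1)$, which we discard. By \eqref{32} we have $w[k]=\dot wk+o(1)$ and $\abs{w[k]}^2=\abs k^2+o(1)$. Consequently
\begin{equation}\label{52}
\dot wk\cdot(w[k]-\dot wk)=o(1).
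\end{equation}
\medskip

\emph{Step 1: improving the error.} Let $\mathcal B\subset M_d(R)$ be the real span of the matrices $\Pi_\xi(w)$. It contains the matrix units $E_{ii}$ and $\mathbf 1\xi^T$, hence all products of the matrices $\xi_jE_{ij}$, and hence $gM_d(R)$. For $b\in M_d(R)$ we write $\dot b:=Ub(\tau)U^{-1}$.

The linear relations among finitely many matrices $\Pi_\xi(w)$ are spanned by relations with integer coefficients. If $\sum a_w\Pi_\xi(w)=0$ is one of these, then $\sum a_ww[k]$ is a lattice vector of length $o(1)$, so that it vanishes. Thus, on any fixed finite-dimensional subspace of $\mathcal B$ and for small $\eps$, the formula $\Phi_k(\Pi_\xi(w)):=w[k]$ defines a linear map. It satisfies
\begin{equation*}
\Phi_k(b)=\dot bk+o(1)\qtq{and}\Phi_{\gamma[k]}(b)=\Phi_k(b\,\Pi_\xi(\gamma))
\end{equation*}
for every letter $\gamma$.

Let $b\in g^M(\xi_i-\tau_i)^MM_d(R)$, so that $\dot b=0$, and let $X$ be a constant real matrix. By Lemma \ref{l54}, $X\otimes b$ is a linear combination of matrices $\Pi_\tau(w)\otimes\Pi_\xi(w)$. We apply the bilinear map $(X,b)\mapsto\dot Xk\cdot(\Phi_k(b)-\dot bk)$ to this identity. By \eqref{52} we get $\dot Xk\cdot\Phi_k(b)=o(1)$. Letting $\dot X$ run over the matrix units, we conclude that $\Phi_k(b)=o(1/\abs k)$.

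For a row vector $y\in R^d$, let $\psi_k(y)$ be the first coordinate of $\Phi_k(g^Me_1y)$; we extend $\psi_k$ linearly to complex coefficients. For each fixed $y$ we have proved that
\begin{align}
\psi_k(y)&=n_1g(\tau)^My(\tau)U^{-1}k+o(1),\label{53}\\
\psi_k((\xi_i-\tau_i)^My)&=o(1/\abs k),\label{54}\\
\psi_{\gamma[k]}(y)&=\psi_k(y\,\Pi_\xi(\gamma)).\label{55}
\end{align}
If $y$ has rational coefficients, then $\psi_k(y)$ is a rational multiple of $\pi/\ell_1$ whose denominator depends only on $y$.
\medskip

\emph{Step 2: exact recurrences.} For $y_0,\dots,y_M$ with rational coefficients we consider
\begin{equation*}
\det\left(\psi_k(\xi_i^jy_l)\right)_{j,l=0}^M=\det\left(\psi_k((\xi_i-\tau_i)^jy_l)\right)_{j,l=0}^M.
\end{equation*}
On the right side the row $j=0$ is $O(\abs k)$, the row $j=M$ is $o(1/\abs k)$, and the other rows are $o(1)$, by \eqref{53} and \eqref{54}. The left side lies in a fixed discrete subgroup of $\RR$. Hence it vanishes for small $\eps$. It follows that for every fixed $L$ there are monic polynomials $p_1,\dots,p_d$ of degree $\le M$, depending on $k$, such that
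\begin{equation}\label{56}
\psi_k(p_i(\xi_i)y)=0\qtq{whenever}\deg y\le L.
\end{equation}
\medskip

\emph{Step 3: an exact action.} Set $K:=M^d\deg g+dM+2$, and let $\mathcal P_K$ be the space of complex polynomial functions of degree $\le K$ on $H$. The subspaces
\begin{equation*}
I_L(k):=\set{f\in\mathcal P_K:\psi_k(fy)=0\text{ whenever }\deg y\le L}
\end{equation*}
decrease with $L$, and they do so strictly at most $\dim\mathcal P_K$ times. Fix an integer $L_0>2\delta^{-1}\dim\mathcal P_K$. By averaging, there is an $L\in\set{1,\dots,L_0}$ such that
\begin{equation*}
I_{L-1}(k)=I_L(k)=I_{L+1}(k)
\end{equation*}
outside a set of measure $\le\delta+o(1)$. We call the points with this property \emph{regular}.

Let $k$ be regular and $I:=I_L(k)$. For a letter $\gamma$, the matrix $\Pi_\xi(\gamma)$ is an involution with entries of degree $\le1$. Hence \eqref{55} gives $I_{L+1}(k)\subset I_L(\gamma[k])\subset I_{L-1}(k)$, that is,
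\begin{equation}\label{57}
I_L(\gamma[k])=I.
\end{equation}
Regularity also implies $\xi_i(I\cap\mathcal P_{K-1})\subset I$. Together with \eqref{56}, this shows that $\mathcal P_K/I$ is spanned by the monomials of degree $<M$ in each variable. The multiplications by $\xi_1,\dots,\xi_d$ therefore define commuting operators on this space, whose dimension is at most $M^d$.

By \eqref{53} we have $g^{M^d}\notin I$, so that multiplication by $g$ is not nilpotent. Hence there is a joint eigenvector whose eigenvalue $\xi^*\in H$ satisfies $g(\xi^*)\ne0$. In other words, for some $h\in\mathcal P_{K-1}$ we have
\begin{equation*}
h\notin I\qtq{and}(\xi_i-\xi_i^*)h\in I\qtq{for all}i.
\end{equation*}
We choose $h$ and $\xi^*$ as functions of the subspace $I$ alone, and we define $v(k)\in\CC^d$ by $v(k)_j:=\psi_k(he_j^T)$. Then
\begin{equation*}
\psi_k(hy)=y(\xi^*)\,v(k)\qtq{whenever}\deg y\le L+1.
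\end{equation*}
Since $h\notin I$, the vector $v(k)$ is not zero. If both $k$ and $\gamma[k]$ are regular, then they have the same $h$ and $\xi^*$ by \eqref{57}, and \eqref{55} gives
\begin{equation}\label{58}
v(\gamma[k])=\Pi_{\xi^*}(\gamma)\,v(k).
\end{equation}
\medskip

\emph{Step 4: conclusion.} For each of the countably many values of $\xi^*$, let $m_{\xi^*}$ be the image under $v$ of the restriction of $\mu$ to the regular points with this value. By \eqref{51} and \eqref{58},
\begin{equation*}
\sum_{\xi^*}\norm{m_{\xi^*}}_1\ge1-\delta-o(1)\qtq{and}
\sum_{\xi^*}\norm{m_{\xi^*}\circ\Pi_{\xi^*}(\gamma)-m_{\xi^*}}_1\le4\delta+o(1)
\end{equation*}
for every letter $\gamma$. If $\delta$ was chosen small enough in terms of $d$, then this contradicts Lemma \ref{l53} (ii).
\end{proof}

\section{Open problems}

Several questions are not settled by our results.

\begin{enumerate}[\upshape (i)]
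\item Does \eqref{11} hold for the square whenever neither $\tan3\theta$ nor $\tan4\theta$ is rational or a Liouville number? Theorem \ref{t41} proves this for algebraic slopes.
\item Which angles with rational $\tan3\theta$ are resonant? We have only a sufficient condition.
\item Is there an analogue of Theorem \ref{t41} (ii) for every rectangle? Our proof uses factorization in a quadratic field.
\item For which boxes does \eqref{11} hold when $n$ is one of the normals excluded from Theorem \ref{t51}?
\item For which oblique hyperplanes does the direct inequality also hold? For the square this is related to the number of lattice points on arcs of length $\sqrt N$ of circles of radius $N$; see \cite{HZ}.
\end{enumerate}

\end{document}
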